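# Optimality conditions without gap along a finite dimensional family of arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study programs in finitely many variables, with twice differentiable data and constraints given by arbitrary closed convex sets. The second order conditions of Penot (1994) have no gap, but they involve all the sequences tangent to a critical direction. Conditions along parabolas are simpler, but may leave a gap. We show that the first order data determine a vector space of arcs, of the same dimension as the space of variables, which is enough for the test. Along these arcs, a multiplier inequality with uniform constants is sufficient for quadratic growth, and it is necessary when the constraint is metrically subregular. For semialgebraic sets, and more generally for sets definable in a polynomially bounded o-minimal structure, the arcs are $(t^{\alpha_1}\xi_1,\dots,t^{\alpha_m}\xi_m)$ in suitable linear coordinates, with $1\le\alpha_i\le2$. The sufficient condition then yields growth of order $\sum|x_i|^{2/\alpha_i}$. We deduce an explicit condition without gap for analytic semi-infinite programs under the Mangasarian–Fromovitz condition.

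*Keywords:* Compound tangent sets; Mathematical programming; Monomial arcs; Multipliers; Quadratic growth; Second order conditions; Semi-infinite programming

A second order test is judged on two counts: its necessary and sufficient forms should be close to each other, and its curvature term should be computable. We examine how far these demands can be reconciled for the problem

$$(\mathscr M)\qquad\text{minimize } j(x)\quad\text{subject to } x\in F:=B\cap k^{-1}(C).$$

Here $X$ is a Euclidean space of dimension $m$, $Z$ is a Banach space, $B\subset X$ and $C\subset Z$ are closed and convex, and $j:X\to\mathbb R$, $k:X\to Z$ are twice differentiable at $a\in F$.

Kawasaki [9] and Cominetti [4] measure the curvature of $C$ along parabolas. Their necessary condition has a matching sufficient condition for second order regular sets (Bonnans, Cominetti and Shapiro [1]) and, more generally, for parabolically regular sets (Mohammadi, Mordukhovich and Sarabi [11]). Parabolas also underlie work on nonconvex sets [7] and on semialgebraic sets [10]. However, they can miss every descent path, even for a convex semialgebraic subset of $\mathbb R^3$ (Example 2.5).

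Penot [12, Theorems 3.5 and 3.7] closed the gap for all convex sets by means of the compound tangent set. Related results are due to Ioffe [8] and, in Banach spaces, to Gfrerer [6]. The price is that the ray $tv$ is replaced by all sequences $t_nv_n$ with $v_n\to v$, at an arbitrary rate. Intermediate rates appear in [12, Corollary 1.5] and [13], but these works do not determine which rates a given problem requires.

We show that an $m$-dimensional family of arcs $t\mapsto a+D_t\xi$, $\xi\in X$, is always enough. The linear maps $D_t$ depend only on the sets and the first order data, and no second order regularity is assumed. For finite dimensional semialgebraic sets one can take $D_t=\operatorname{diag}(t^{\alpha_i})$ in a fixed basis; parabolas correspond to the weights $1$ and $2$. In that case the conclusion of [12, Theorem 3.7] is sharpened as well: its hypothesis implies

$$j(a+x)\ge j(a)+c\sum_i|x_i|^{2/\alpha_i}\qquad\text{for }a+x\in F\text{ near }a.$$

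Under metric subregularity, none of the exponents $2/\alpha_i>1$ can be lowered.

Two ideas are borrowed. Normalizing sublevel sets by John ellipsoids is standard for the Monge–Ampère equation [3]. Weights attached to linear coordinates were found by Schulz [15] and Yu [17] for smooth convex hypersurfaces of finite type, from orders of contact along lines. For nonsmooth sets lines do not detect the weights, and we use linear forms instead.

Section 1 contains the underlying result on families of convex sets. Section 2 reduces the compound tangent set to arcs. The main results are in Section 3. Section 4 treats composite and semi-infinite problems.

## 1. Frames for increasing families of convex sets

In this section $V$ is a Euclidean space of dimension $m\ge1$ with closed unit ball $U$. We write $f\asymp g$ when $f/g$ stays between two positive constants as $t\to0_+$.

**1.1 Definition.** A *nest* in $V$ is a family $(\Sigma_t)_{0<t\le t_0}$ of compact convex sets, each containing $0$ and spanning $V$, such that $\Sigma_s\subset\Sigma_t$ for $s\le t$.

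A *frame* of the nest is a family $(D_t)$ of linear automorphisms of $V$ with the following property: there are $R,\eta>0$ such that, for all small $t$, the set $K_t:=D_t^{-1}\Sigma_t$ lies in $RU$ and contains some closed ball of radius $\eta$.

The frame is *diagonal*, with *weights* $\alpha_1,\dots,\alpha_m$, if $D_te_i=t^{\alpha_i}e_i$ for a fixed basis $(e_i)$.

**1.2 Lemma.** (a) *Let $K$ be compact and convex and let $c>0$. If $cU\subset K-K$, then $K$ contains a ball of radius $c/(m+1)$. This applies when $0\in K$ and $\max_K|\ell|\ge c\|\ell\|$ for every $\ell\in V^*$.*

(b) *Every nest has a frame with $R=\sqrt m$ and $\eta=1/(m+1)$.*

**Proof.** (a) The centroid $p$ of the convex body $K$ satisfies $-(K-p)\subset m(K-p)$ [14]. Hence $K-K\subset(m+1)(K-p)$. If $0\in K$, the support function of $K-K$ at $\ell$ is at least $\max_K|\ell|$, which gives the last assertion.

(b) John's theorem for symmetric convex bodies [14] gives $D_t$ with $D_tU\subset\Sigma_t-\Sigma_t\subset\sqrt m\,D_tU$. Since $0\in\Sigma_t$, we have $K_t\subset\sqrt m\,U$, and (a) applies with $c=1$. □

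John ellipsoids may rotate with $t$. The next result tells exactly when fixed axes and powers of $t$ can be used.

**1.3 Theorem.** *A nest has a diagonal frame if and only if for each $\ell\in V^*\setminus\{0\}$ there is a real number $\nu(\ell)$ such that*

$$\max_{\Sigma_t}|\ell|\asymp t^{\nu(\ell)}.\tag{1}$$

*In that case, with $\nu(0):=\infty$, the number of weights $\ge\alpha$ is the dimension of $W_\alpha:=\{\ell:\nu(\ell)\ge\alpha\}$. In particular the weights are unique up to order.*

**Proof.** For any frame, $\max_{\Sigma_t}|\ell|$ lies between $\eta\|\ell\circ D_t\|$ and $R\|\ell\circ D_t\|$. If the frame is diagonal, (1) follows with $\nu(\ell)=\min\{\alpha_i:\ell(e_i)\ne0\}$. This also proves the assertion about the weights.

Conversely, assume (1). The sets $W_\alpha$ form a decreasing family of subspaces, so only finitely many of them are distinct. Choose a basis $(\ell_i)$ of $V^*$ containing a basis of each. Put $\alpha_i:=\nu(\ell_i)$, let $(e_i)$ be the dual basis, and set $D_te_i:=t^{\alpha_i}e_i$. By (1), the sets $K_t$ lie in a fixed ball $RU$ for small $t$. The inclusion $\Sigma_{st}\subset\Sigma_t$ reads

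$$D_sK_{st}\subset K_t\qquad(0<s\le1).\tag{2}$$

Suppose that $(D_t)$ is not a frame. By Lemma 1.2(a), compactness of the unit sphere and boundedness of the $K_t$, there are $t_n\to0_+$ and $\ell\ne0$ with $\max_{K_{t_n}}|\ell|\to0$. Write $\ell=\sum c_i\ell_i$, let $\alpha:=\min\{\alpha_i:c_i\ne0\}$, and put $\ell':=\sum_{\alpha_i=\alpha}c_i\ell_i$.

The form $\ell'$ belongs to $W_\alpha$ but not to the span of the $\ell_i$ with $\alpha_i>\alpha$. Thus $\nu(\ell')=\alpha$, and for some $c>0$ and all small $t$,

$$\max_{K_t}|\ell'|=t^{-\alpha}\max_{\Sigma_t}|\ell'|\ge c.$$

Since $s^{-\alpha}\ell\circ D_s\to\ell'$ as $s\to0_+$, we can fix $s\in(0,1)$ with $R\|s^{-\alpha}\ell\circ D_s-\ell'\|\le c/2$. Then (2) gives, for large $n$,

$$c/2\le s^{-\alpha}\max_{K_{st_n}}|\ell\circ D_s|\le s^{-\alpha}\max_{K_{t_n}}|\ell|.$$

The last term tends to $0$, a contradiction. □

Monotonicity is essential. The parallelograms with vertices $\pm(t,t^{3/2})$, $\pm(0,t^2)$ satisfy (1) with exponents $1$ and $3/2$, but their area is of order $t^3$ instead of $t^{5/2}$.

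Fix a polynomially bounded o-minimal structure on the real field, and call *tame* the sets and maps definable in it. The main examples are the semialgebraic sets and the globally subanalytic sets. We use the following facts from [5].

- Tameness is preserved by first order constructions, and a tame multifunction with nonempty values has a tame selection.
- A tame function of $t>0$ has a limit in $[-\infty,\infty]$ at $0_+$.
- A positive tame function is equivalent at $0_+$ to $ct^\nu$, with $c>0$ and $t^\nu$ tame. In the two main examples $\nu$ is rational.

Applying the last fact to $\max_{\Sigma_t}|\ell|$, we obtain the following consequence.

**1.4 Corollary.** *A nest with tame graph has a diagonal frame. Its weights are rational in the semialgebraic and globally subanalytic cases.*

Frames will be used through the next lemma.

**1.5 Lemma.** *Let $(D_t)$ be a frame of a nest, let $M\ge1$ and let $\theta\in(0,1)$. There is a finite set $\Xi\subset V$, depending only on $V,R,\eta,M,\theta$, with the following property. For all small $t$ and all $x\in M\Sigma_t$ there are $\xi\in\Xi$ and $p\in\Sigma_t$ such that*

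$$D_t\xi=(1-\theta)x+\theta p.$$

**Proof.** Let $\Xi$ be a finite $\theta\eta$-net of $MRU$. The set $(1-\theta)D_t^{-1}x+\theta K_t$ lies in $MRU$ and contains a closed ball of radius $\theta\eta$. Hence it meets $\Xi$. □

## 2. Compound tangent sets and tangent sets along arcs

We return to $(\mathscr M)$. Discarding the trivial case $B=\{a\}$ and restricting the data to the affine hull of $B$, we assume that $B-a$ spans $X$. Give $Y:=Z\times\mathbb R$ the norm $\|z\|+|r|$, and set

$$h:=(k,j),\quad b:=h(a),\quad A:=h'(a),\quad Q(v):=h''(a)vv,\quad E:=C\times(-\infty,j(a)].$$

As in [12], twice differentiability only means that

$$h(a+x)=b+Ax+\tfrac12Q(x)+o(\|x\|^2).$$

The function $\varphi(x):=d(b+Ax,E)$ is convex and Lipschitz, and $\varphi(0)=0$. For $0<t\le1$ put

$$\Sigma_t:=\{x\in B-a:\ \|x\|\le t,\ \varphi(x)\le t^2\}.\tag{3}$$

For some $c>0$ we have $ct^2((B-a)\cap U)\subset\Sigma_t\subset tU$. Thus (3) is a nest. Each of its frames satisfies $\|D_t\|=O(t)$, and the weights of a diagonal frame lie in $[1,2]$. By convexity, for $M\ge1$,

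$$x\in B-a,\quad\|x\|\le Mt,\quad\varphi(x)\le Mt^2\quad\Longrightarrow\quad x\in M\Sigma_t.\tag{4}$$

*From now on $(D_t)$ is a fixed frame of (3).* No second derivative enters its choice. By Corollary 1.4 it can be taken diagonal whenever $B$ and $\varphi$ are tame. This covers the case where $Z$ is finite dimensional and $B,C$ are tame: by (4), renorming $Z$ does not change the frames, so we may then take $Z$ Euclidean. The maps $j$ and $k$ need not be tame.

Define

$$\rho_t(x,w):=2t^{-2}\,d\big(b+Ax+\tfrac12t^2w,\,E\big)\quad\text{if }x\in B-a,$$

and $\rho_t(x,w):=+\infty$ otherwise. This function is convex in $(x,w)$ and, where finite, $1$-Lipschitz in $w$. Penot's compound tangent set, denoted $S_{v,B}$ in [12], is the closed set

$$S_v:=\{w\in Y:\ \rho_{t_n}(x_n,w)\to0\text{ for some }t_n\to0_+\text{ and }x_n\text{ with }x_n/t_n\to v\}.$$

**2.1 Definition.** An *arc* is a map $\gamma:(0,t_0]\to X$ with $\gamma(t)=O(t)$. We set

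$$\delta_\gamma(v,w):=\sup_{\varepsilon>0}\ \inf\{\rho_t(\gamma(t),w):\ 0<t<\varepsilon,\ \|\gamma(t)/t-v\|<\varepsilon\},$$

with $\inf\emptyset=+\infty$. The *second order tangent set along $\gamma$* is $T_\gamma(v):=\{w:\delta_\gamma(v,w)=0\}$. For $\gamma(t)=D_t\xi$ we write $\delta_\xi$ and $T_\xi$.

Clearly $T_\gamma(v)\subset S_v$. When $B=X$ and $\gamma(t)=tv$, the set $T_\gamma(v)$ is the usual outer second order tangent set $E''(b,Av)$. For a diagonal frame, $D_t\xi/t$ converges to the component $v(\xi)$ of $\xi$ of weight $1$, and only $v=v(\xi)$ needs to be considered.

The functions $\delta_\gamma$ can be replaced by the sets $T_\gamma$ under the following assumption.

(H) *The span of $C-k(a)$ is closed and has finite codimension, and $C-k(a)$ has nonempty interior in it.*

It holds whenever $Z$ is finite dimensional or $C$ has nonempty interior.

**2.2 Lemma.** *Under* (H) *there is a constant $c_H$ such that, for every arc $\gamma$, the inequality $\delta_\gamma(v,w)<\varepsilon$ implies $\|w'-w\|\le c_H\varepsilon$ for some $w'\in T_\gamma(v)$.*

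**Proof.** Let $P$ be a continuous projection of $Y$ onto the span $Y_1$ of $E-b$. Let $E-b$ contain the closed ball of $Y_1$ with center $y_0$ and radius $\eta_0>0$. There are $t_n\to0_+$ and $d_n\in Y$ such that $\gamma(t_n)\in B-a$, $\gamma(t_n)/t_n\to v$, $\|d_n\|<\varepsilon$ and

$$y_n:=A\gamma(t_n)+\tfrac12t_n^2(w+d_n)\in E-b.$$

Since $I-P$ has finite rank, we may assume that $(I-P)d_n\to d$. Put $\sigma:=\|P\|\varepsilon/\eta_0$ and $s_n:=\frac12\sigma t_n^2$. For large $n$, the convex set $E-b$ contains

$$(1-s_n)y_n+s_n(y_0-\sigma^{-1}Pd_n)=A\gamma(t_n)+\tfrac12t_n^2\big(w+(I-P)d_n+\sigma y_0-\sigma y_n\big).$$

As $y_n\to0$, the vector $w':=w+d+\sigma y_0$ belongs to $T_\gamma(v)$. Take $c_H:=\|I-P\|+\|P\|\|y_0\|/\eta_0$. □

**2.3 Theorem.** *One has $w\in S_v$ if and only if there are $\xi_n\in X$ and $v_n\to v$ with $\delta_{\xi_n}(v_n,w)\to0$. Under* (H)*, this holds if and only if there are $\xi_n\in X$, $v_n\to v$ and $w_n\to w$ with $w_n\in T_{\xi_n}(v_n)$.*

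**Proof.** Let $w\in S_v$, with $t_n,x_n$ as in the definition, and let $M\ge1+\|v\|+\|w\|$. Since $\rho_{t_n}(x_n,0)\le\|w\|+o(1)$, implication (4) gives $x_n\in M\Sigma_{t_n}$ for large $n$.

Fix $\theta\in(0,1)$ and apply Lemma 1.5. Along a subsequence we have

$$D_{t_n}\xi=(1-\theta)x_n+\theta p_n,\qquad p_n\in\Sigma_{t_n},$$

with one and the same $\xi\in\Xi$, and $p_n/t_n\to p\in U$. Put $v':=(1-\theta)v+\theta p$. Since $\rho_{t_n}$ is convex and $\rho_{t_n}(p_n,w)\le2+\|w\|$, we get

$$\|v'-v\|\le\theta(1+\|v\|),\qquad\delta_\xi(v',w)\le\theta(2+\|w\|).\tag{5}$$

Letting $\theta\to0$ proves the direct implication. The converse follows by a diagonal choice of the parameters $t$. The second assertion follows from the first, Lemma 2.2 and the Lipschitz property in $w$. □

In the tame case one can also keep $v$ fixed, provided the exponents are allowed to vary. A *monomial arc with velocity $v\ne0$* is an arc

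$$\gamma(t)=tv+t^{\beta_2}u_2+\dots+t^{\beta_q}u_q,\qquad1<\beta_2<\dots<\beta_q,$$

where $v,u_2,\dots,u_q$ are linearly independent. It has at most $m$ terms.

**2.4 Proposition.** *Suppose $Z$ is finite dimensional and $B,C$ are tame. Then $S_v$ is convex. For $v\neq0$ it is the closure of the union of the sets $T_\gamma(v)$ over all monomial arcs $\gamma$ with velocity $v$.*

**Proof.** Let $w\in S_v$. The tame function $t\mapsto\min_x(\|x/t-v\|+\rho_t(x,w))$ has lower limit $0$ at $0_+$, so it tends to $0$. A tame selection of minimizers $x(t)$ satisfies $x(t)/t\to v$ and $\rho_t(x(t),w)\to0$. These being full limits, the convexity of $\rho_t$ shows that $S_v$ is convex.

Now let $v\ne0$, and let $\Sigma'_t$ be the closed convex hull of $\{0\}\cup x((0,t])$. This family is tame by Carathéodory's theorem. For small $t$ its members span a fixed subspace $V$, so it is a nest in $V$. For some $M$, every $p\in\Sigma_t'$ satisfies $p\in B-a$, $\|p\|\le Mt$ and $\varphi(p)\le Mt^2$. By Corollary 1.4 this nest has a diagonal frame $(D'_t)$, and its weights are at least $1$.

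Given $\theta\in(0,1)$, Lemma 1.5 provides an arc $\gamma(t)=D'_t\xi$ and a sequence $t_n\to0_+$ with

$$\gamma(t_n)=(1-\theta)x(t_n)+\theta p_n,\qquad p_n\in\Sigma'_{t_n}.$$

Since $x(s)=sv+o(s)$, the distance from $p_n/t_n$ to the segment $[0,v]$ tends to $0$. The limit of $\gamma(t)/t$ is therefore $\lambda v$ for some $\lambda\in[1-\theta,1]$. As in (5), $\delta_\gamma(\lambda v,w)\le\theta(2M+\|w\|)$.

Lemma 2.2 gives $w'\in T_\gamma(\lambda v)$ with $\|w'-w\|=O(\theta)$. After terms of equal weight are grouped, $\tilde\gamma(t):=\gamma(t/\lambda)$ is a monomial arc with velocity $v$, and $\lambda^{-2}w'\in T_{\tilde\gamma}(v)$. Finally $\lambda^{-2}w'\to w$ as $\theta\to0$. The opposite inclusion holds because $S_v$ is closed. □

**2.5 Example.** Let $m\ge3$ and $1=\alpha_1<\dots<\alpha_m=2$. Take $B=X=Z=\mathbb R^m$, $a=0$, $k(x)=x$, $j(x)=x_m-cx_1^2$ and

$$C=\{x\in\mathbb R^m_+:\ x_{i+1}\ge x_i^{\alpha_{i+1}/\alpha_i}\text{ for }1\le i<m\}.$$

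This convex set is semialgebraic when the $\alpha_i$ are rational. Its points satisfy $x_1^{\alpha_i}\le x_i\le x_m^{\alpha_i/2}$. Hence, for $D_t=\operatorname{diag}(t^{\alpha_i})$, the sets $D_t^{-1}\Sigma_t$ are uniformly bounded. They contain $C\cap U$, so $(D_t)$ is a frame.

Suppose that $v_m=0$ and that $x=tv+O(t^2)$ belongs to $C$ along a sequence $t\to0_+$. Then $x_i=O(t^{\alpha_i})$, so $v_i=0$ for $i\ge2$. Consequently $x_2=O(t^2)$ and $x_1=O(t^{2/\alpha_2})=o(t)$, so $v=0$. Thus $C''(0,v)$ is empty for every nonzero critical direction, and the parabolic conditions hold vacuously for every $c$.

Yet $0$ is not a local minimizer when $c>1$, as the arc $(t^{\alpha_1},\dots,t^{\alpha_m})$ shows. Every feasible point with $j<0$ satisfies $x_1^{\alpha_i}\le x_i\le c^{\alpha_i/2}x_1^{\alpha_i}$, so all the weights are needed to find such points.

## 3. Mathematical programming with and without a constraint qualification

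The set of Lagrange multipliers is

$$L(a):=\{z^*\in N(C,k(a)):\ -j'(a)-z^*\circ k'(a)\in N(B,a)\}.$$

We put $L_\kappa(a):=\{z^*\in L(a):\|z^*\|\le\kappa\}$ and $l:=j+z^*\circ k$. The constraint is *metrically subregular* at $a$ if $d(x,F)\le c_0\,d(k(x),C)$ for some $c_0$ and all $x\in B$ near $a$. This is the property called metric regularity in [12].

The convex combination in the following proof is adapted from [12, Lemma 3.2].

**3.1 Lemma.** *Let $g:Y\to\mathbb R$ be convex and Lipschitz, let $\beta,\delta\in\mathbb R$, and suppose that*

$$g(h(a+x))\ge g(b)+\tfrac12\beta\|x\|^2+o(\|x\|^2)\qquad(x\in B-a).$$

*Let $t_n\to0_+$, $x_n\in B-a$ and $w\in Y$ satisfy $x_n/t_n\to v$ and*

$$g(b+Ax_n+\tfrac12t_n^2w)\le g(b)+\tfrac12t_n^2(\delta+o(1)).$$

*Then there is $y^*\in\partial g(b)$ with $-y^*\circ A\in N(B,a)$ and $\langle y^*,Q(v)-w\rangle+\delta\ge\beta\|v\|^2$.*

**Proof.** Put $y:=Q(v)-w$. Given $u\in B-a$ and $s>0$, set $\varepsilon_n:=t_n^2/(2s)$ and $x_n':=(1-\varepsilon_n)x_n+\varepsilon_nu$. Then $x_n'\in B-a$ for large $n$, $x_n'/t_n\to v$, and

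$$h(a+x_n')=(1-\varepsilon_n)\big(b+Ax_n+\tfrac12t_n^2w\big)+\varepsilon_n(b+Au+sy)+o(t_n^2).$$

Apply $g$, subtract $g(b)$ and divide by $\varepsilon_n$. By convexity we get in the limit

$$g(b+Au+sy)-g(b)\ge s(\beta\|v\|^2-\delta).$$

The convex function $\psi(y'):=\inf_{u\in B-a}g(b+Au+y')-g(b)$ is thus finite at $y$. Since $g$ is Lipschitz, $\psi$ is finite and Lipschitz on $Y$. We have $\psi(0)\le0$ and $\psi(sy)\ge s(\beta\|v\|^2-\delta)$ for $s>0$. Hence $\psi(0)=0$ and $\psi'(0;y)\ge\beta\|v\|^2-\delta$.

Choose $y^*\in\partial\psi(0)$ with $\langle y^*,y\rangle=\psi'(0;y)$. Then $g(b+Au+y')-g(b)\ge\langle y^*,y'\rangle$ for all $u\in B-a$ and $y'\in Y$. Taking $u=0$ gives $y^*\in\partial g(b)$. Taking $y'=-Au$ gives $\langle y^*,Au\rangle\ge0$. □

**3.2 Theorem.** *Suppose the constraint is metrically subregular at $a$. For each $\beta\in\mathbb R$ the following assertions are equivalent.*

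(a) *$j(x)\ge j(a)+\frac12\beta\|x-a\|^2+o(\|x-a\|^2)$ for $x\in F$.*

(b) *There is $\kappa>0$ such that, for all $\xi,v\in X$ and $w=(z,r)\in Y$ with $\delta_\xi(v,w)<\infty$, some $z^*\in L_\kappa(a)$ satisfies*

$$l''(a)vv\ge r+\langle z^*,z\rangle+\beta\|v\|^2-\kappa\,\delta_\xi(v,w).\tag{6}$$

*Under* (H) *it is enough to require* (b) *for $w\in T_\xi(v)$, where the last term of* (6) *vanishes. The implication* (b) ⇒ (a) *does not use subregularity.*

Thus (b) with $\beta=0$ is necessary for a local minimum, and (b) with some $\beta>0$ characterizes quadratic growth.

**Proof.** Assume (a). The function $q(x):=j'(a)x+\frac12j''(a)xx-\frac12\beta\|x\|^2$ is Lipschitz near $0$, say with constant $c_1$, and $q(x')\ge o(\|x'\|^2)$ for $a+x'\in F$. For small $x\in B-a$, choose $a+x'\in F$ with $\|x-x'\|\le d(a+x,F)+\|x\|^3$. Then $\|x'\|\le3\|x\|$, and

$$q(x)\ge-c_0c_1\,d(k(a+x),C)+o(\|x\|^2).$$

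So the growth assumption of Lemma 3.1 holds for $g(z,r):=r+\kappa\,d(z,C)$, where $\kappa:=\max(1,c_0c_1)$. Since $g-g(b)\le\kappa\,d(\cdot,E)$, the lemma applies with $\delta:=\kappa\delta_\xi(v,w)$, along a sequence realizing $\delta_\xi(v,w)$. The functional it provides has the form $(z^*,1)$ with $z^*\in L_\kappa(a)$, and (6) follows.

Now assume (b) and suppose that (a) fails. There are $\beta'<\beta$ and nonzero $x_n\to0$ with $a+x_n\in F$ and $j(a+x_n)\le j(a)+\frac12\beta'\|x_n\|^2$. With $t_n:=\|x_n\|$ we may assume that $x_n/t_n$ tends to a unit vector $v$. The expansion of $h$ shows that $w:=Q(v)-(0,\beta')$ belongs to $S_v$.

Theorem 2.3 gives $\xi_n$ and $(v_n,w_n)\to(v,w)$ with $\delta_{\xi_n}(v_n,w_n)\to0$. Under (H) these numbers can be taken equal to $0$. By (b) there are $z_n^*\in L_\kappa(a)$ with

$$\langle(z_n^*,1),Q(v_n)-w_n\rangle\ge\beta\|v_n\|^2+o(1).$$

As $(z_n^*)$ is bounded, the left side tends to $\beta'$. Hence $\beta'\ge\beta$, a contradiction. □

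**Remark.** The first half of the proof applies to arbitrary sequences $(x_n)$. Therefore, under subregularity, (a) implies that $L_\kappa(a)\neq\emptyset$ and

$$\max_{z^*\in L_\kappa(a)}\langle(z^*,1),Q(v)-w\rangle\ge\beta\|v\|^2\qquad(v\in X,\ w\in S_v).\tag{7}$$

For finite dimensional $X$, this contains [12, Theorem 3.5] without its assumption (R). The exact penalty argument which removes (R) is standard; the new point is the restriction to the arcs $D_t\xi$.

We turn to sufficient conditions without any qualification. Put

$$\Phi(x):=d(h(x),E)=d(k(x),C)+(j(x)-j(a))_+,$$

and consider the Fritz John multipliers in the unit ball,

$$\Lambda(a):=\{y^*\in N(E,b):\ \|y^*\|\le1,\ -y^*\circ A\in N(B,a)\}.$$

**3.3 Theorem.** *The following assertions are equivalent, and they imply that $a$ is a strict local minimizer of $j$ on $F$.*

(a) *There is $c>0$ with $\Phi(a+x)\ge c\|x\|^2$ for all small $x\in B-a$.*

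(b) *For each $v\ne0$ and $w\in S_v$, some $y^*\in\Lambda(a)$ satisfies $\langle y^*,Q(v)-w\rangle>0$.*

(c) *There is $\beta>0$ such that, for all $\xi,v\in X$ and $w\in Y$, some $y^*\in\Lambda(a)$ satisfies*

$$\langle y^*,Q(v)-w\rangle+\delta_\xi(v,w)\ge\beta\|v\|^2.$$

*Under* (H) *it is enough to require* (c) *for $w\in T_\xi(v)$.*

*Suppose moreover that the frame is diagonal, with weights $\alpha_i$ and coordinate forms $\ell_i$. Then these assertions are also equivalent to the following one.*

(d) *There is $c>0$ with $\Phi(a+x)\ge c\sum_i|\ell_i(x)|^{2/\alpha_i}$ for all small $x\in B-a$.*

*If in addition the constraint is metrically subregular and $\alpha_i<2$, the exponent $2/\alpha_i$ in* (d) *cannot be lowered, even for $a+x\in F$.*

The hypothesis of [12, Theorem 3.7] implies (b). Indeed, when $L(a)\ne\emptyset$, every $v$ with $S_v\ne\emptyset$ is critical, and $(z^*,1)$ can be rescaled into $\Lambda(a)$. The equivalence of (a) and (b) is essentially known [6, 12]. The additions are (c) and (d).

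**Proof.** Lemma 3.1 with $g=d(\cdot,E)$ shows that (a) implies (b) and (c).

If (a) fails, there are nonzero $x_n\to0$ in $B-a$ with $\Phi(a+x_n)=o(\|x_n\|^2)$. Then $Q(v)\in S_v$ for any cluster point $v$ of $(x_n/\|x_n\|)$. This contradicts (b). It also contradicts (c), in either form: approximating $(v,Q(v))$ by means of Theorem 2.3 and using $\|y^*\|\le1$, we would get $0\ge\beta$.

Assertion (d) implies (a) because $2/\alpha_i\le2$. Conversely, assume (a). For small $x\in B-a$ we have $\varphi(x)\le\Phi(a+x)+O(\|x\|^2)$. Hence there is $c_2$ such that, for small $x\ne0$ in $B-a$,

$$x\in\Sigma_t\quad\text{with}\quad t:=(c_2\Phi(a+x))^{1/2}.$$

The frame property gives $|\ell_i(x)|\le c_3t^{\alpha_i}$, and (d) follows.

For the last assertion, choose $x_t\in\Sigma_t$ with $|\ell_i(x_t)|\asymp t^{\alpha_i}$. Since $\Phi(a+x_t)=O(t^2)$, subregularity gives $a+x_t'\in F$ with $\|x_t'-x_t\|=O(t^2)$. Then $\Phi(a+x_t')=O(t^2)$, while $|\ell_i(x_t')|\asymp t^{\alpha_i}$ because $\alpha_i<2$. This excludes any smaller exponent. □

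**Remark.** For a prescribed $\beta>0$, finitely many arcs suffice in (c). Let $N$ bound the norm of the bilinear map $h''(a)$. Choose $\theta\in(0,\frac12)$ with $\theta(2+5N)<\beta(1-2\theta)^2$, and take $\Xi$ from Lemma 1.5 with $M=2+N$.

If (a) fails, apply (5) to a unit vector $v$ with $w=Q(v)\in S_v$. We obtain $\xi\in\Xi$ and $v'\in U$ with $\|v'-v\|\le2\theta$ and

$$\|Q(v')-w\|+\delta_\xi(v',w)\le\theta(2+5N)<\beta\|v'\|^2.$$

So (c) already fails on $\Xi$. For the frame of Lemma 1.2(b), the size of $\Xi$ depends only on $m$, $N$ and $\beta$, and not on $B$ or $C$.

For tame sets we also obtain a pair of conditions in the classical form, with one multiplier per direction and no uniform constant. For $v\ne0$ put

$$\chi(v,z^*):=\sup\{r+\langle z^*,z\rangle:\ (z,r)\in T_\gamma(v),\ \gamma\text{ a monomial arc with velocity }v\},$$

with $\sup\emptyset=-\infty$.

**3.4 Theorem.** *Suppose $Z$ is finite dimensional, $B$ and $C$ are tame, and the constraint is metrically subregular at $a$.*

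(a) *If $a$ is a local solution to $(\mathscr M)$, then for each $v\ne0$ some $z^*\in L(a)$ satisfies $l''(a)vv\ge\chi(v,z^*)$.*

(b) *One has $j(x)\ge j(a)+c\|x-a\|^2$ for some $c>0$ and all $x\in F$ near $a$ if and only if for each $v\ne0$ some $z^*\in L(a)$ satisfies $l''(a)vv>\chi(v,z^*)$.*

**Proof.** By Proposition 2.4, $S_v$ is convex and $\chi(v,z^*)$ is its support function at $(z^*,1)$. The set $L_\kappa(a)$ is compact and convex. Whenever assertion (a) of Theorem 3.2 holds, the minimax theorem [16] applied to (7) therefore gives $z^*\in L_\kappa(a)$ with

$$l''(a)vv\ge\chi(v,z^*)+\beta\|v\|^2.$$

If $S_v$ is empty, any element of $L_\kappa(a)$ will do. Taking $\beta=0$ and $\beta=2c$ proves (a) and the direct part of (b). Conversely, the strict inequalities imply assertion (b) of Theorem 3.3, hence quadratic growth. □

## 4. Application to composite minimization and semi-infinite programming

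Let now $Y$ be any Banach space, $h:X\to Y$ twice differentiable at $a\in B$, and $g:Y\to\mathbb R$ convex and Lipschitz. We keep the notation $b,A$ and minimize $f:=g\circ h$ on $B$. Define a nest by (3) with $\varphi(x):=(g(b+Ax)-g(b))_+$, and let $(D_t)$ be a frame of it. The frame can be taken diagonal if $B$ and $\varphi$ are tame.

**4.1 Theorem.** *Let $\beta\in\mathbb R$. One has $f(x)\ge f(a)+\frac12\beta\|x-a\|^2+o(\|x-a\|^2)$ on $B$ if and only if, for each $\xi\in X$,*

$$f(a+D_t\xi)\ge f(a)+\tfrac12\beta\|D_t\xi\|^2+o(t^2)\quad\text{as }t\to0_+\text{ with }a+D_t\xi\in B.$$

*The remainder need not be uniform in $\xi$.*

**Proof.** Necessity is clear. Suppose that $f(a+x_n)\le f(a)+\frac12\beta't_n^2$, where $\beta'<\beta$, $x_n\in B-a$ and $t_n:=\|x_n\|\to0_+$. Then $\varphi(x_n)=O(t_n^2)$, so $x_n\in M\Sigma_{t_n}$ for some $M$.

Given $\theta\in(0,1)$, Lemma 1.5 yields $\xi$ such that, along a subsequence, $x_n':=D_{t_n}\xi=(1-\theta)x_n+\theta p_n$ with $p_n\in\Sigma_{t_n}$. Thus $x_n'\in B-a$, $\|x_n'\|^2=(1+O(\theta))t_n^2$, and

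$$h(a+x_n')=(1-\theta)h(a+x_n)+\theta(b+Ap_n)+O(\theta)t_n^2+o(t_n^2).$$

By convexity, $f(a+x_n')-f(a)\le(\frac12\beta'+O(\theta)+o(1))t_n^2$. For small $\theta$ this violates the condition along $D_t\xi$. □

Finally, consider the semi-infinite problem

$$(\mathscr S)\qquad\text{minimize }j(x)\quad\text{subject to }G(x,\tau)\le0\ \text{ for all }\tau\in I.$$

We assume that $I\subset\mathbb R^d$ is nonempty, compact and subanalytic, that $G$ is real analytic near $\{a\}\times I$, and that $j$ is twice differentiable at the feasible point $a$. The maximizers of $G(a,\cdot)$ may be degenerate and need not be isolated.

This is $(\mathscr M)$ with $B=X$, with $Z$ the space of continuous functions on $I$, and with $C$ the cone of nonpositive functions. Here

$$\varphi(x)=\max_{\tau\in I}\big(G(a,\tau)+G_x(a,\tau)x\big)_++(j'(a)x)_+$$

is globally subanalytic. We may therefore fix a diagonal frame with rational weights. The elements of $L(a)$ are the nonnegative measures $\mu$ carried by the active indices and satisfying $j'(a)+\int G_x(a,\tau)\,d\mu=0$. Define the extended real numbers

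$$\pi_\xi:=\lim_{t\to0_+}2t^{-2}j'(a)D_t\xi,\qquad\omega_\xi(\tau):=\limsup_{t\to0_+,\ \tau'\to\tau}2t^{-2}\big(G(a,\tau')+G_x(a,\tau')D_t\xi\big),$$

where $\tau'$ ranges over $I$. The upper semicontinuous function $\omega_\xi$ is the analogue, along the arc, of Kawasaki's envelope term [9]. Call $\xi$ *admissible* if $\pi_\xi<\infty$ and $\omega_\xi<\infty$ on $I$.

**4.2 Theorem.** *Suppose that some $u\in X$ satisfies $G_x(a,\tau)u<0$ for all active $\tau$, and let $\beta\in\mathbb R$. Then $j(x)\ge j(a)+\frac12\beta\|x-a\|^2+o(\|x-a\|^2)$ on the feasible set if and only if, for each admissible $\xi$, some $\mu\in L(a)$ satisfies, with $v=v(\xi)$,*

$$j''(a)vv+\pi_\xi+\int_I\big(G_{xx}(a,\tau)vv+\omega_\xi(\tau)\big)\,d\mu(\tau)\ge\beta\|v\|^2.\tag{8}$$

**Proof.** The hypothesis is Robinson's qualification condition for $(\mathscr S)$. It implies that the constraint is metrically subregular and that $L(a)$ is bounded [2]. By compactness of $I$, for every $z\in Z$ and $r\in\mathbb R$,

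$$\limsup_{t\to0_+}\rho_t(D_t\xi,(z,r))=\big(\max_I(z+\omega_\xi)\big)_++(r+\pi_\xi)_+.\tag{9}$$

Assume the growth property, and let $\xi$ be admissible. By (9), the nonempty convex set $H:=\{(z,r):z\le-\omega_\xi,\ r\le-\pi_\xi\}$ is contained in $T_\xi(v)$. Theorem 3.2 and the minimax theorem, applied to $H$ and the weak* compact set $L_\kappa(a)$, give $\mu\in L(a)$ with

$$l''(a)vv\ge\beta\|v\|^2+\sup_{(z,r)\in H}\Big(r+\int z\,d\mu\Big).$$

The function $\omega_\xi$ is a decreasing limit of continuous functions, so the supremum equals $-\pi_\xi-\int\omega_\xi\,d\mu$. This proves (8).

Conversely, assume (8) and suppose that the growth property fails. As in the proof of Theorem 3.2, there are a unit vector $\bar v$ and $\beta'<\beta$ such that

$$w=(z,r):=\big(G_{xx}(a,\cdot)\bar v\bar v,\ j''(a)\bar v\bar v-\beta'\big)\in S_{\bar v}.$$

Given $\varepsilon>0$, Theorem 2.3 yields $\xi$ with $\|v(\xi)-\bar v\|\le\varepsilon$ and $\delta_\xi(v(\xi),w)\le\varepsilon$. The function $t\mapsto\rho_t(D_t\xi,w)$ is globally subanalytic, so its lower and upper limits at $0_+$ agree. By (9), $\omega_\xi\le\varepsilon-z$ and $\pi_\xi\le\varepsilon-r$. In particular $\xi$ is admissible.

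Since $L(a)$ is bounded, (8) now gives $\beta\le\beta'+O(\varepsilon)$. Letting $\varepsilon\to0$ yields a contradiction. □

Fractional weights already occur with polynomial data.

**4.3 Example.** Minimize $x_3-cx_1^2$ near $0\in\mathbb R^3$ subject to

$$x_3\ge2x_1\tau^3-x_2\tau^2-\tau^6,\qquad x_3\ge x_2\tau^2-\tau^6\qquad(|\tau|\le1).$$

Near $0$ these constraints read $x_3\ge\psi(x_1,x_2)$, where $\psi$ is the maximum of the two right sides over $\tau\in\mathbb R$. The function $\psi$ is continuous, and for some $c'>0$,

$$\psi(tx_1,t^{4/3}x_2)=t^2\psi(x_1,x_2),\qquad\psi(x_1,0)=x_1^2,\qquad\psi(x_1,x_2)\ge c'|x_2|^{3/2}.$$

Consider a parabola with critical velocity $(v_1,v_2,0)$ which is feasible up to $o(t^2)$. It must have $v_2=0$, and along it the objective is at least $(1-c)v_1^2t^2+o(t^2)$. So the parabolic test is passed, with a uniform positive constant, for every $c<1$.

On the other hand $\psi(1,s)<1$ for small $s>0$, because $2\tau^3-\tau^6\le1$ with equality only at $\tau=1$. For $\psi(1,s)<c<1$, the objective is negative along the feasible arc $(t,\,st^{4/3},\,\psi(1,s)t^2)$. Hence $0$ is not a local minimizer.
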